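# The Capacity Cost of Greedy Embeddings in Wireless Multihop Networks: A Tight Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stai, Papavassiliou and Baras reduce the delay of backpressure routing by embedding the network in the hyperbolic plane and allowing only next hops that are closer to the destination. We ask how much capacity survives when the embedding is chosen as well as possible, but before the traffic is known. We consider connected networks with $m$ bidirectional unit-rate links under one-hop (node-exclusive) interference. Every such network has a greedy embedding in the hyperbolic plane that retains a fraction $m^{-1/2}2^{-O(\sqrt{\log m})}$ of the capacity region. Conversely, on some sparse networks every static loop-free choice of next hops retains only a fraction $O(m^{-1/2})$. The worst-case exponent is therefore exactly $1/2$, and no other metric space improves it. A polynomial loss is unavoidable even on some induced subgraphs of the square lattice. The positive result is an existence theorem and does not bound delay or coordinate precision.

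**Index Terms**—Backpressure algorithm, capacity region, greedy embedding, hyperbolic plane, loop-free routing.

## I. INTRODUCTION

Backpressure (BP) routing [2] achieves the capacity region of a multihop network, but its packets may travel in cycles. One remedy, used in [1], gives each node coordinates in the hyperbolic plane and lets BP use only neighbors that are strictly closer to the destination. This removes cycles and still permits multipath routing.

The simulations in [1] show that these constraints reduce the capacity region. The embedding used there is not designed for throughput, so it is unclear how much of the loss is avoidable. We therefore ask: *what fraction of the capacity region can the best greedy embedding guarantee?*

Two restrictions could cause a loss. The allowed links for each destination must be acyclic. In addition, the allowed links for all destinations must come from just two coordinates per node. We show that, in the worst case over networks with a given number of links, the second restriction costs almost nothing beyond the first.

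### A. Paper Contribution and Structure

For connected networks with $n$ nodes, $m$ bidirectional unit-rate links and node-exclusive interference, we prove the following.

1. Some greedy embedding in the hyperbolic plane supports every feasible traffic matrix scaled by $m^{-1/2}2^{-O(\sqrt{\log m})}$ (Theorem 1). On sparse networks this is $n^{-1/2-o(1)}$. The only earlier general guarantee we know of is the elementary $\Omega(1/n)$.
2. On some networks with $m=\Theta(n)$, all static loop-free constraints retain only a fraction $O(m^{-1/2})$ (Theorem 2). This covers greedy embeddings in every metric space.
3. On some induced subgraphs of the square lattice, all such constraints retain only a fraction $O(n^{-1/3})$ (Theorem 3).

The first result is the main one. Its embedding resembles a line with very small trees attached. Paths outside the line act as one-way shortcuts, and we arrange them to match the network's cuts at every scale.

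Section II discusses earlier work and Section III gives the model. Section IV states the main theorem and describes the shortcuts. Section V places them in the network. Section VI proves the two impossibility results, and Section VII concludes.

## II. RELATED WORK

Greedy embeddings were formalized in [3]. Kleinberg [4] proved that every connected graph has one in the hyperbolic plane, and [5] gave the online construction used in [1]. Path stretch is studied in [6]. These works do not compare capacity regions. The authors of [7] obtain loop-free BP by changing the acyclic orientation in response to traffic, whereas our constraints are static.

The closest negative result is that of Chiesa, Rétvári and Schapira [8, Theorem 4]. They observe that acyclicity can force a node onto a single exit, and derive a loss of $\Omega(n)$ using links of arbitrarily large capacity. Section VI starts from the same observation but uses unit rates. Theorem 1 shows that a linear loss is impossible for sparse networks in our model.

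With edge capacities, polylogarithmic ratios are achieved by oblivious routing [9] and by sparse semi-oblivious routing [11]. Their paths depend on the source and need not form an acyclic graph for each destination. With node capacities, oblivious routing can lose $\Omega(\sqrt n)$ (see [10]). That bound concerns fixed splitting ratios, while BP adapts them.

Our construction borrows several ideas:

- The shortcuts combine the power-of-two links of Chord [13], random intermediate points [14] and Räcke's hierarchy [9].
- Finding a graph minor by subdividing edges twice, sampling paths and applying the local lemma is the method of Korhonen and Lokshtanov [12].
- Lemma 3 combines an expander hierarchy as in [15] with small vertex cuts as in [16]. It is related to hop-constrained expander decompositions [23].
- The extremal clustering in Lemma 4 follows the approach of Chuzhoy [17].

## III. SYSTEM MODEL AND PROBLEM FORMULATION

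### A. System Model and Assumptions

The network is a connected simple graph $G=(V,E)$. We use the node-exclusive form of one-hop interference: the active links in each slot form a matching. Each active link carries one packet in one direction.

A *flow* assigns nonnegative rates to paths. The *load* of a node or link is the total rate of the paths containing it. The capacity region $\Lambda$ consists of the traffic matrices carried by flows whose link loads lie in the convex hull of the matchings. We use two facts.

- Every matrix in $\Lambda$ is carried by a *unit flow*, meaning one with all node loads at most $1$.
- Every flow with node loads at most $1/3$ is schedulable. Its link loads sum to at most $2/3$ at each node, so they satisfy Edmonds' degree and odd-set inequalities [22].

Routing constraints $\mathcal N$ specify the allowed next hops of each node for each destination. They are *loop-free* if the allowed arcs for every destination form an acyclic digraph. Restricting flows to allowed paths defines $\Lambda(\mathcal N)$. Constrained BP is throughput-optimal for this region [1], [2].

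An embedding of $V$ in a metric space allows exactly the hops that strictly decrease the distance to the destination. These constraints are loop-free. The embedding is *greedy* if every node has an allowed hop toward every other node.

### B. Problem Formulation

We study the efficiency
$$\gamma(\mathcal N)=\max\{\gamma:\gamma\Lambda\subseteq\Lambda(\mathcal N)\}.$$
The constraints are chosen first. Routing and scheduling may then adapt to the traffic. A unit flow has total rate at most $n/2$, so every greedy embedding has $\gamma\ge 2/(3n)$.

For a node set $S$, let $\mathrm{vol}(S)$ be its sum of degrees and $\delta(S)$ the set of links leaving it. Let $e(S,S')$ count the links between $S$ and $S'$. A *demand* assigns rates to node pairs, and its *degree* at $v$ is the total rate of pairs containing $v$. It is *routable with congestion* $\kappa$ if some flow carries it with link loads at most $\kappa$.

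## IV. CAPACITY-AWARE GREEDY EMBEDDING

### A. Main Result and Reduction to Spanning Trees

**Theorem 1:** There is an absolute constant $c$ such that every network of Section III with $m\ge1$ links has a greedy embedding in the hyperbolic plane with
$$\gamma\ge m^{-1/2}\,2^{-c\sqrt{\log_2(2m)}}.$$

We may assume that $m$ is large. Put
$$r=\sqrt m,\qquad L=\log_2(2m),\qquad D=\lceil\sqrt L\rceil+1,\qquad Q=2^D,$$
$$\epsilon=\frac1{8QL},\qquad \alpha=\frac1{8L},\qquad \phi=\frac{\alpha\epsilon}{3}.$$
Thus $Q^D>2m$. We write $A\lesssim B$ if $A\le2^{c'D}B$ for an absolute constant $c'$. In particular, $L$, $Q$ and $1/\phi$ are all $\lesssim1$.

Let $T$ be a spanning tree with positive link lengths. A path of $G$ is *$T$-greedy* if every hop strictly decreases the $T$-distance to its last node. Paths in $T$ are $T$-greedy, and paths using other links may be as well.

**Proposition 1:** Let $G$ be connected, with $n\ge2$ nodes and at most $m$ links. Then $V$ has a partition into connected *fragments* of at most $n/2$ nodes with the following property. Any weighted spanning trees of the fragments extend, after rescaling, to a weighted spanning tree $T$ of $G$ such that the *outer traffic* of every unit flow can be carried on $T$-greedy paths with node loads $\lesssim r$. Here outer traffic is that of the paths not contained in a single fragment.

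*Proof of Theorem 1:* Apply Proposition 1 recursively to the fragments, keeping $m$ fixed. A greedy path inside a fragment stays greedy when its tree is rescaled and extended. There are at most $\log_2 n$ levels, and the subproblems at each level are disjoint. Hence the final tree $T$ carries the traffic of any unit flow on $T$-greedy paths with node loads at most some $K\lesssim r$.

By result (A1) of Appendix A, a scaled copy of $T$ embeds in the hyperbolic plane with distortion arbitrarily close to $1$. Choose the distortion small enough to preserve all strict inequalities between tree distances. Every $T$-greedy path is then allowed, so the embedding is greedy and $\gamma\ge1/(3K)$. ∎

### B. A Monotone Overlay on a Line

We first design the shortcuts on an abstract ordered list of *points*. A path is *monotone* if it moves in only one direction. The *Chord graph* of a list joins points whose ranks differ by a power of two, including $1$.

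**Lemma 1:** In the Chord graph on $N\ge2$ points, every demand with degrees at most $1$ can be routed monotonically with point loads $O(\log^2N)$.

*Proof:* For a pair $s<d$, choose $j$ with $2^j\le d-s<2^{j+1}$ and choose $y$ uniformly in $\{0,\ldots,2^j-1\}$. Starting from $s$, add the terms of three binary expansions, one term per hop:

1. those of $y$, in increasing order;
2. those of $d-s-2^j+1$;
3. those of $2^j-1-y$, in decreasing order.

Counting zero terms as idle steps, there are $O(\log N)$ steps. At each step the position is uniform on a window of $2^a$ points, for some $a$, within distance $2^{a+1}$ of $s$ or $d$. For fixed $a$, a given point can therefore be reached by demand $O(2^a)$, with probability $2^{-a}$ per step. Summing over the steps and over $a$ gives the bound. ∎

Now let $\mathcal T$ be a rooted tree. Give each nonroot vertex $U$ two blocks $U^-$ and $U^+$ of $b_U\ge1$ points each. The root's two blocks are empty. Give each leaf an additional nonempty block $U^\circ$. Define intervals by concatenation:
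$$I_U=(U^-,U^\circ,U^+)\ \text{ for a leaf},\qquad I_U=(U^-,I_{U_1},\ldots,I_{U_k},U^+)\ \text{ otherwise},$$
where $U_1,\ldots,U_k$ are the children of $U$.

Let $J_U$ be the sublist consisting of the blocks of $U$ and the blocks $U_i^\pm$ of its children. The *overlay* is the union of the Chord graphs of the lists $J_U$. Each point belongs to at most two lists.

**Lemma 2:** Suppose a demand on an $N$-point overlay has degrees at most $1$, and at most $b_U$ of it has exactly one end in $I_U$, for each nonroot $U$. Then it can be routed monotonically with point loads $O(\log^2N)$.

*Proof:* Take a pair $s<d$. For each $I_U$ containing $s$ but not $d$, from smallest to largest, choose a uniform waypoint in $U^+$. If $s\in U^+$, use $s$ itself instead. Choose waypoints for $d$ symmetrically in the blocks $U^-$.

The waypoints are in increasing order, and consecutive ones belong to a common list $J_U$. Each point is a randomly chosen waypoint for at most one unit of demand. Each list therefore receives a demand with bounded degrees, and Lemma 1 applies. ∎

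## V. ANALYSIS OF THE EMBEDDING CONSTRUCTION

We now prove Proposition 1. A set of $\lesssim r$ nodes meets only $\lesssim r$ units of a unit flow, so its traffic can simply follow $T$. The next lemma uses this freedom to make all remaining routes short.

**Lemma 3:** There is a set $X$ with $|X|\lesssim r$, containing all nodes of degree greater than $r$, with the following property. Every demand routable in $G-X$ with congestion $1$ is routable in $G-X$ with congestion $\lesssim1$ on paths of volume $\lesssim r$.

*Proof:* See Appendix B.

Fix a component $G_0=(V_0,E_0)$ of $G-X$ with $n_0\ge2$ nodes. Degrees and boundaries now refer to $G_0$. Let $R\ge r$ be a threshold, to be fixed in Lemma 5.

**Lemma 4:** There is a partition of $V_0$ into connected *atoms*, each with at most $n_0/2$ nodes and at most $R$ boundary links, such that the following holds. Let $t(v)$ count the links from $v$ to other atoms. Either $t(V_0)\le3R$, or the atoms can be grouped into connected *pieces*, arranged in layers $1,\ldots,D$, with these properties:

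(a) For every piece $P$ and $S\subseteq P$,
$$e(S,P\setminus S)\ge\phi\min\{t(S),t(P\setminus S)\}.$$

(b) Every *light* piece, meaning one with $t(P)<R$, has at most $n_0/2$ nodes. At least half of its boundary links lead to earlier layers.

(c) The other pieces, called *cores*, have total $t$-value greater than $R$. A union of pieces that contains one core and omits another has at least $R/2$ boundary links.

*Proof:* See Appendix C.

Assume the second alternative. Contract the pieces and take Räcke's hierarchy (A3) of the resulting multigraph, viewing its clusters as subsets of $V_0$. Let $\mathcal T$ consist of the clusters that contain a core and lie within the smallest cluster containing all cores. Its leaves are the cores. Build the overlay with
$$b_U=\lceil|\delta(U)|/R\rceil,\qquad |P^\circ|=\lceil t(P)/R\rceil.$$
It has $N\ge2$ points, and $\log N=O(L)$. Lemma 4(c) gives $b_U\le3|\delta(U)|/R$.

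Next replace each point by a run of *ports*, with one in-port and one out-port for each overlay neighbor. Each run lists first the in-ports for earlier neighbors, then all out-ports, and last the in-ports for later neighbors. Join all ports in order by a path. For each ordered pair $(i,j)$ of overlay neighbors, add a *shortcut* from the out-port of $i$ for $j$ to the in-port of $j$ for $i$.

Call this graph $H$. It has maximum degree $3$, and each port meets exactly one shortcut. By the order within runs, every monotone overlay path gives a monotone path in $H$ that uses shortcuts only in their stated direction.

**Lemma 5:** For a suitable $R\lesssim r$, there are disjoint connected sets $Z_u\subseteq V_0$, one per port, with $\mathrm{vol}(Z_u)\le R$. They are adjacent whenever their ports are adjacent in $H$. With $Z=\bigcup_u Z_u$, they satisfy:

(a) Every atom and every light piece meets $\lesssim1$ of the sets $Z_u$.

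(b) For each nonroot $U\in\mathcal T$, all but $\lesssim b_U$ ports are *faithful to $U$*. This means that $Z_u\subseteq U$ if the point of $u$ is in $I_U$, and $Z_u\cap U=\emptyset$ otherwise.

(c) Let $S$ be a set of core nodes disjoint from $Z$. If every link leaving $S$ within a core ends in one of $k$ given sets, each an atom or a set $Z_u$, then $t(S)\lesssim kR$.

*Proof:* See Appendix D.

The fragments of $G_0$ are the single nodes of $Z$, the components of $A-Z$ for atoms $A$ in cores, and the components of $P-Z$ for light pieces $P$. Each has at most $n_0/2$ nodes. Give a fragment $F$ the *weight* $|\delta(F)|$. This bounds the outer traffic in $G_0$ with an end in $F$, and it is $\lesssim R$ by Lemma 5(a).

**Lemma 6:** Each fragment outside $Z$ can select one boundary link so that following selected links always leads to $Z$. Define the *class* of $u$ to be $Z_u$ together with the fragments led to it. The selection can be made so that:

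(a) The fragments of each class have total weight $\lesssim R$.

(b) For each nonroot $U\in\mathcal T$, the *misplaced* fragments have total weight $\lesssim Rb_U$. A fragment is misplaced if it is in the class of a port $u$ faithful to $U$, but on the opposite side of $\delta(U)$ from $Z_u$.

*Proof:* See Appendix E.

*Proof of Proposition 1:* Make each node of $X$, and each isolated node of $G-X$, a fragment. We construct a tree for every other component $G_0$ and then extend arbitrarily to a spanning tree $T$. This does not change tree distances within components. Traffic whose path meets $X$ follows $T$ and adds load at most $|X|$.

If $t(V_0)\le3R$, use the atoms as fragments and join their trees arbitrarily. The outer traffic in $G_0$ is at most $3R$ and can follow the tree. Otherwise proceed as follows.

*The tree.* Choose a path $\Pi$ that passes through the sets $Z_u$ in port order. For each shortcut $u\to u'$, choose a path in $Z_u\cup Z_{u'}$ from $\Pi\cap Z_u$ to $\Pi\cap Z_{u'}$ with no interior node on $\Pi$. These shortcut paths are disjoint.

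Put into the tree the path $\Pi$ and each shortcut path *except its first link*. Attach the remaining nodes of each $Z_u$ within $Z_u$. Finally add the fragment trees and the links selected in Lemma 6. Give the links of $\Pi$ length $1$, and scale all other lengths so that their sum is less than $1$.

Each node $v$ now hangs from an integer position $p(v)$ on $\Pi$, at depth $h(v)<1$. When $p(v)\ne p(d)$,
$$\mathrm{dist}_T(v,d)=h(v)+|p(v)-p(d)|+h(d).\tag{1}$$
Consider a shortcut path whose end lies strictly between its start and $p(d)$. Its first link decreases the middle term of (1) by at least $1$ and increases $h$ by less than $1$. Its remaining links decrease $h$. Every hop is therefore greedy for $d$.

*The induced demand.* Assign $v$ to the point whose run contains position $p(v)$. A node in the class of $u$ is assigned to the point of $u$ or to that of its shortcut partner. By Lemma 6(a), each point sends and receives outer traffic $\lesssim R$.

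Fix a nonroot $U$. Membership of a node in $U$ agrees with membership of its point in $I_U$, except possibly in:

- classes of ports not faithful to $U$;
- classes of ports whose shortcut has exactly one end in $I_U$;
- misplaced fragments.

Every overlay edge leaving $I_U$ has an end in $U^-\cup U^+$, so there are $O(Lb_U)$ classes of the second kind. By Lemmas 5 and 6, all exceptions have total weight $\lesssim Rb_U$. At most $|\delta(U)|\le Rb_U$ units of flow cross $\delta(U)$. Hence the induced demand across $I_U$ is $\lesssim Rb_U$.

*The routes.* Traffic between points at most two apart follows $T$. Traffic from point $i$ to point $j\ge i+3$ follows $T$ to the start of run $i+1$. It then follows the overlay until it enters run $j-1$, and follows $T$ to its destination. The opposite direction is symmetric. All these routes are $T$-greedy by (1).

Shifting the ends by one point changes each degree and each cut of the demand by $\lesssim R$. Lemma 2 therefore gives overlay loads $\lesssim R$. Apart from overlay traffic, a node carries only traffic with an end at most two points from its own. All node loads are thus $\lesssim R\lesssim r$. ∎

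## VI. LIMITS OF LOOP-FREE ROUTING CONSTRAINTS

The following bounds concern $\Lambda(\mathcal N)$ itself. They hold for every scheduler that obeys the constraints, including weighted BP with any link weights.

### A. Example 1: A Sparse Network Matching Theorem 1

**Theorem 2:** For each $q\ge3$, there is a network with $q^2$ nodes and $3\binom q2$ links on which all loop-free constraints have $\gamma\le6/(q-1)$.

*Proof:* Take $q$ hubs, and join each pair $a,b$ by a path $a,x_{ab},x_{ba},b$. For distinct hubs $a,b,d$, call $(b,d)$ *forced through $a$* if the arc $x_{ab}\to x_{ba}$ is forbidden for destination $d$. All allowed paths from $x_{ab}$ to $d$ then pass through $a$.

For each $d$, the middle link of each path is forbidden in at least one direction. There are consequently at least $q\binom{q-1}2$ forced triples, so some hub $a$ has at least $\binom{q-1}2$ forced pairs.

For each such pair, request rate $1/(6(q-2))$ from $x_{ab}$ to $d$. Without constraints, use the path
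$$x_{ab},\ x_{ba},\ b,\ x_{bd},\ x_{db},\ d.$$
Each node lies on at most $2(q-2)$ of these paths, so the traffic is in $\Lambda$. Its total rate is at least $(q-1)/12$. Under the constraints all of it must be relayed by $a$, which can relay at rate at most $1/2$. ∎

Adding pendant links at a hub does not affect the proof, so the bound $O(m^{-1/2})$ holds for every large $m$. With Theorem 1, the worst-case optimal efficiency is $m^{-1/2+o(1)}$, both for the hyperbolic plane and for arbitrary loop-free constraints.

### B. Example 2: A Lattice Network With a Wall

**Theorem 3:** For each $k\ge2$, there is a connected induced subgraph of the square lattice with $\Theta(k^3)$ nodes on which all loop-free constraints have $\gamma\le6/(k-1)$.

*Proof:* Take the lattice nodes with $0\le x\le2k^2$ and $1\le|y|\le k$. Join the two halves by *doors* $g_j=((2j-1)k,0)$, for $1\le j\le k$. Zone $j$ consists of the upper nodes at $\ell_\infty$-distance less than $k$ from $g_j$. Distinct zones are nonadjacent.

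We may assume that every pair has an allowed path, since otherwise $\gamma=0$. Fix a destination $d$ in the bottom row. By acyclicity, some upper node $v$ outside the zones can reach no other such node. An allowed path from $v$ to $d$ enters a zone $j(d)$ and can leave it only through its door. On the way it visits each distance $1,\ldots,k-1$ from that door. By the choice of $v$, every allowed path from these visited nodes to $d$ uses the same door.

Choose distinct bottom-row destinations $d_1,\ldots,d_{k-1}$ with a common value $j(d_i)=j$. For $d_i$, choose such a forced source $s_i$ at distance $i$ from $g_j$.

Without constraints, route from $s_i$ along the half-square of radius $i$ to row $i$. Continue along that row, down through $g_i$, along row $-i$, and down to $d_i$. Each half-square and each row is used once, and each column at most twice. Every node is thus on at most four routes, so rate $1/12$ per pair is feasible. Under the constraints, $g_j$ must relay all of this traffic, at rate at most $1/2$. ∎

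## VII. CONCLUSION

For unit-rate networks with node-exclusive interference, the best static greedy embedding loses a factor $m^{1/2+o(1)}$ of capacity in the worst case. Acyclicity alone forces this exponent, and the hyperbolic plane attains it.

We have not bounded construction time, coordinate precision or delay. The exponent in terms of $n$ for dense networks remains open. For bounded-degree networks, Theorems 1 and 3 place it between $1/3$ and $1/2$.

## APPENDIX A
## RESULTS USED FROM THE LITERATURE

**(A1)** [18] For every finite tree with positive lengths and every $\zeta>0$, some scaled copy of its metric embeds in the hyperbolic plane with distortion at most $1+\zeta$.

**(A2)** (Bourgain's embedding and the flow-cut theorem; see [19].) Every $n$-point metric admits a random $1$-Lipschitz real function $\theta$ with $\mathbb E|\theta(u)-\theta(v)|\ge\mathrm{dist}(u,v)/O(\log n)$ for all pairs. In an $n$-node graph, a demand sending at most $|\delta(S)|$ across every set $S$ is routable with congestion $O(\log n)$.

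**(A3)** [9] Every connected $n$-node multigraph has a laminar family of clusters of depth $O(\log n)$, including the whole node set and all singletons, with this property: a demand sending at most $|\delta(U)|$ across each cluster $U$ is routable with congestion polylogarithmic in $n$.

**(A4)** [20] Suppose positive supplies at the nonsink nodes of a digraph can be sent to $k$ sinks with load at most $K$ at every node, counting sinks and a node's own supply. Then each nonsink can select one outgoing arc so that the selected arcs lead to sinks and each sink receives at most $(1+\ln k)K$.

**(A5)** (Local lemma; see [21].) Consider finitely many bad events determined by independent variables. Write $A\sim B$ when two events share a variable. Suppose $x_A\in[0,1)$ and $\Pr A\le x_A\prod_{B\sim A}(1-x_B)$, with products taken over bad events. Then with positive probability no bad event occurs. Conditioning on this multiplies the probability of any event $C$ determined by the variables by at most $\prod_{B\sim C}(1-x_B)^{-1}$.

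We also use Chernoff's bound in the following form. A sum of independent variables in $[0,M]$ with mean $\mu$ exceeds $6\mu+10LM$ with probability at most $2^{-10L}$.

## APPENDIX B
## PROOF OF LEMMA 3

*Choosing $X$.* Start with the at most $2r$ nodes of degree greater than $r$. Put $F_0=E$ and $F_1=\cdots=F_D=\emptyset$. Let $t_i(v)$ count the links of $F_i$ at $v$. For $0\le i<D$, call a component of $G-X-F_{i+1}$ an *$i$-component*.

Suppose an $i$-component has a partition $(S,C,S')$, with $S,S'$ nonempty, satisfying
$$r|C|\le\min\{\mathrm{vol}(S),\mathrm{vol}(S')\},\tag{2}$$
$$e(S,S')\le\epsilon\min\{t_i(S),t_i(S')\}.\tag{3}$$
Here $e$ counts links of that component, and volumes use degrees in $G$. Add $C$ to $X$ and the $S$–$S'$ links to $F_{i+1}$. Repeat until no such partition exists. Each step adds a node or a link, so the process ends.

At each level $i$, a node is on the side of smaller volume at most $L$ times. Thus $|X|\le2r+2mLD/r\lesssim r$. Inequality (3) remains true with the final values of $t_i$. Charging to the side with smaller final $t_i$ gives
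$$|F_{i+1}|\le2\epsilon L|F_i|\le|F_i|/Q.$$
In particular, $F_D=\emptyset$.

*Routing at one level.* Let $\Delta$ be a demand in a final $i$-component, with degrees at most $t_i$. Take numbers $x_e\ge0$ on its links. Give link $uv$ the length $x_{uv}+(\deg u+\deg v)/(2r)$, and let $\theta$ be $1$-Lipschitz for the resulting metric.

Associate with $v$ the interval of length $\deg(v)/r\le1$ centered at $\theta(v)$. For a threshold $s$, let $S_s$, $C_s$ and $S'_s$ be the nodes whose intervals lie below $s$, contain $s$ and lie above $s$, respectively. The function $g(s)=r\int_{-\infty}^s|C_\sigma|\,d\sigma$ is at most $2m$ and satisfies
$$\mathrm{vol}(S_s)\le g(s)\le\mathrm{vol}(S_s)+r|C_s|.$$
If $r|C_s|>\mathrm{vol}(S_s)\ge1$, then $g'\ge g/2$. Such thresholds have measure at most $2L$. By symmetry, the thresholds with both sides nonempty that violate (2) have measure at most $4L$.

At all other thresholds with both sides nonempty, (3) fails. The demand between the sides is then at most $e(S_s,S'_s)/\epsilon$. A link $e$ joins the two sides for thresholds of measure at most $x_e$. Integrating gives
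$$\sum_{uv}\Delta_{uv}\bigl(|\theta(u)-\theta(v)|-4L-1\bigr)^+\le\|x\|_1/\epsilon.$$
By (A2), there is $\ell=O(L^2)$ such that pairs at distance at least $\ell$ carry demand at most $\|x\|_1/\epsilon$. Every other pair has a path of $x$-length less than $\ell$ and volume at most $(\ell+1)r$. Call paths within this volume bound *short*.

By linear programming duality, the largest amount of $\Delta$ routable on short paths with congestion $\ell/\epsilon$ is
$$\min_{y\ge0}\Bigl[\frac{\ell}{\epsilon}\|y\|_1+\sum_{uv}\Delta_{uv}\bigl(1-d_y(u,v)\bigr)^+\Bigr],$$
where $d_y$ is the least $y$-length of a short path. Taking $x=2\ell y$ shows that the bracket is at least half the total demand.

That total is at most $m$, so $\lceil L\rceil$ repetitions leave at most one unit. Taking $x=0$ shows that every remaining pair has a short path. Hence all of $\Delta$ is routable on short paths with congestion $\lesssim1$.

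*Combining the levels.* Take a flow in $G-X$ with congestion $1$, and process its paths for $i=D-1,\ldots,0$. At level $i$, each unprocessed subpath avoids $F_{i+1}$. If it meets $F_i$, replace the portion from the start of its first $F_i$-link to the end of its last by a level-$i$ demand. What remains avoids $F_i$.

Since $F_0=E$, each path is eventually divided into at most $2^D$ replaced portions. A level-$i$ portion begins and ends with an $F_i$-link, so the level-$i$ demand has degrees at most $t_i$. Route these demands as above, concatenate, and erase cycles. The congestion is $\lesssim1$ and the volumes are at most $2^D(\ell+1)r\lesssim r$. ∎

## APPENDIX C
## PROOF OF LEMMA 4

*Atoms.* Call a proper subset of $V_0$ *linked* if every bipartition of it cuts at least $\alpha b_1$ links, where $b_1\le b_2$ count the set's boundary links at the two sides. Linked sets are connected, because $G_0$ is connected.

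A set that is not linked, with boundary size $b=b_1+b_2$, can be split by cutting $z<\alpha b_1$ links. The new boundary sizes are $b_1+z\le b/\sqrt2$ and $b_2+z\le b$. For $f(b)=b(1+\log_2 b/L)$,
$$f(b_1+z)+f(b_2+z)\le f(b)+4z-\frac{b_1}{2L}\le f(b).$$
Since $b\le f(b)\le2b$, repeated splitting partitions any proper subset $S$ into linked sets whose boundaries are each at most $|\delta(S)|$ and sum to at most $2|\delta(S)|$.

Consider the partitions of $V_0$ into linked sets with at most $n_0/2$ nodes and boundary at most $R$. The partition into singletons is one of them. Take as atoms one with least total boundary. By minimality, every union $S$ of atoms satisfies
$$|S|\le n_0/2,\quad|\delta(S)|\le R\quad\Longrightarrow\quad t(S)\le2|\delta(S)|.\tag{4}$$

*Pieces.* Assume $t(V_0)>3R$. A union $P$ of atoms with $t(P)<R$ has at most $n_0/2$ nodes, since otherwise (4) applied to its complement would give $t(V_0)<3R$. Hence it also satisfies $t(P)\le2|\delta(P)|$.

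Put $Y_1=V_0$. Repeatedly split $Y_i$ into unions of atoms, whenever a split cuts fewer than $\epsilon$ times the smaller $t$-value. The final parts are connected. Charging to the smaller side shows that at most $\epsilon L\,t(Y_i)$ links are cut.

Accept a part as a piece of layer $i$ if its $t$-value is at least $R$, or if at least half its boundary leaves $Y_i$. The remaining parts form $Y_{i+1}$. Each has more than half its boundary among the cut links, so
$$t(Y_{i+1})\le8\epsilon L\,t(Y_i)=t(Y_i)/Q.$$
Thus $Y_{D+1}=\emptyset$, which proves (b). Only cores are accepted in layer 1, and their total $t$-value exceeds $R$. Applying (4) to the side with fewer nodes proves the rest of (c).

For (a), let $z=e(S,P\setminus S)$. Move each atom entirely to the side holding more of its $t$-value. Atoms are linked, so the moved nodes have $t$-value at most $z/\alpha$. The new cut has at most $z+z/\alpha$ links. Since $P$ was not split further,
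$$\min\{t(S),t(P\setminus S)\}\le\frac z\alpha+\frac{z+z/\alpha}{\epsilon}\le\frac z\phi.\qquad∎$$

## APPENDIX D
## PROOF OF LEMMA 5

*Random locations.* Subdivide every edge of $H$ twice to obtain $H'$. Assign each new vertex to the point of its adjacent port. Each point has $O(L)$ vertices. Locate all vertices independently:

- A vertex from $U^-\cup U^+$ is placed at the end in $U$ of a uniform link of $\delta(U)$.
- A vertex from $P^\circ$ is placed at $v\in P$ with probability $t(v)/t(P)$.

The block sizes and the depth bound in (A3) give two estimates. First, the expected number of vertices placed at $v$ is $\lesssim t(v)/R$. Second, for any cluster $W$ of the full hierarchy,
$$\mathbb E\,\#\{\text{vertices from blocks }U^\pm\text{ with }U\supseteq W\text{ placed in }W\}\lesssim|\delta(W)|/R.\tag{5}$$
Indeed, a link of $\delta(U)$ whose inner end lies in $W\subseteq U$ also belongs to $\delta(W)$.

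*Random paths.* Let each edge of $H'$ request one unit between the locations of its ends, and let $\Delta$ be the expected demand. Both ends of an edge come from one list $J_U$, so both are located in $U$. The edge can cross a cluster $W$ only if $W\subsetneq U$, and then its end in $W$ is counted in (5). By (A3), $\Delta$ is routable in the contracted graph with congestion $\lesssim1/R$.

Completing these routes inside the pieces requires demands with degrees $\lesssim t(v)/R$. Lemma 4(a) and (A2) route them with congestion $\lesssim1/R$. Lemma 3 now gives a routing of $\Delta$ with congestion $\lesssim1/R$ on paths of volume at most some $\rho\lesssim r$. Taking a basic solution, we may assume that it uses at most $n^2+m$ paths. Call these, together with the one-node paths, the *candidate paths*.

Given its locations, each edge of $H'$ independently samples a path between them in proportion to this routing. The expected number of sampled paths containing $v$ is at most $\eta\deg v$, for some $\eta\lesssim1/R$. None of the implied constants depends on $R$. We can therefore fix $R\lesssim r$ so that
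$$\eta\rho\le1/100,\qquad 6\rho\le R.$$

*Avoiding collisions.* For two edges of $H'$ without a common vertex, declare it bad that their paths meet. Their paths are independent, so the bad events involving a fixed edge have total probability at most $\eta\rho$.

Each edge shares a vertex with at most three others. Put $x_A=2\Pr A$. For each bad event $A$, the sum of $x_B$ over $B\sim A$ is at most $0.16$. Thus (A5) applies, and we condition on no bad event occurring.

Start $Z_u$ as the union of the paths of the edges at port $u$. These sets are disjoint. For each edge $uu'$ of $H$, the path of its middle subdivision edge contains a connector from $Z_u$ to $Z_{u'}$ whose interior avoids both. Add this interior to one of the two sets. The resulting sets are disjoint and connected, and have the required adjacencies. Each lies in a connected union of at most six sampled paths, so its volume is at most $R$.

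*A tail bound.* Consider one event per edge of $H'$, determined by that edge's locations and path. Let the unconditioned probabilities sum to $\mu$. Partition the edges into four matchings. Before conditioning, the events within a matching are independent. By (A5), conditioning multiplies the joint probability of any $s$ of them by at most $2^s$. Hence, for integers $s\ge11\mu$,
$$\Pr\{\text{at least }4s\text{ events occur}\}\le4(2\mu)^s/s!\le4\cdot2^{-s}.\tag{6}$$

*Properties (a) and (b).* A path meeting an atom or light piece $A$ either starts in $A$ or uses $\delta(A)$. The expected number of such paths is $\lesssim t(A)/R\le1$.

A port unfaithful to $U$ is either located on the wrong side of $\delta(U)$ or has one of its six paths using $\delta(U)$. The first case concerns only blocks of proper ancestors of $U$ and is covered by (5). Both cases have expected count $\lesssim b_U$.

Apply (6) with $s=\lceil11\mu+10L\rceil$. A union bound over the $O(m)$ sets gives (a) and (b) with probability greater than $1/2$.

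*Property (c).* Mark one port of each point in the blocks $P^\circ$. Let $C$ be a union of $j\ge1$ atoms and candidate paths. Define its *shadow* as the set of nodes that, in their core $P$, lie in no component of $P-C$ with $t$-value greater than $t(P)/2$.

Both $t(C)$ and $|\delta(C)|$ are at most $jR$. By Lemma 4(a), the shadow has $t$-value at most $2jR/\phi$. Its expected number of marked locations is therefore at most $4j/\phi$.

There are at most $2^{3Lj}$ choices of $C$. Apply (6) with $s=\lceil44j/\phi+10Lj\rceil$ and sum over all choices and all $j$. With probability greater than $1/2$, every such shadow contains $\lesssim j$ marked locations. Fix an outcome satisfying this, (a) and (b).

Take $S$ as in (c). If $k=0$, then $S$ is a union of cores and is empty, because every core meets $Z$. Otherwise cover the $k$ given sets by a union $C$ of at most $6k$ atoms and candidate paths. Each component of $P-C$ is contained in $S$ or disjoint from it.

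If $S$ contains a component with more than half of $t(P)$, then all $\lceil t(P)/R\rceil$ marked locations of $P$ lie in the shadow, because they belong to $Z$. Such cores have total $t$-value $\lesssim kR$. In every other core, $S$ lies in the shadow. Hence $t(S)\lesssim kR$. ∎

## APPENDIX E
## PROOF OF LEMMA 6

*Cores.* Form a digraph whose sinks are the sets $Z_u$ and whose other nodes are the core fragments outside $Z$. Arcs leave these fragments along links *inside cores*. Each fragment's supply is its weight.

Remove any $k$ nodes of this digraph, and let $S$ be the union of the remaining fragments that cannot reach a sink. Lemma 5(c), with removed fragments replaced by their atoms, gives $t(S)\lesssim kR$. Any boundary link of these fragments not counted by $t$ ends in a removed sink, so there are at most $kR$ such links. The separated supply, including that of the removed fragments, is thus $\lesssim kR$.

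By max-flow min-cut, all supply can reach the sinks with node loads $\lesssim R$. Result (A4) then selects links so that every class has weight $\lesssim R$. Each fragment reaches $Z$ within its own core, and clusters are unions of pieces. No fragment is therefore misplaced so far.

*Light pieces.* Process the layers in increasing order. Let $F$ be a component of $P-Z$ for a light piece $P$. Let $z$ count its links to $Z\cap P$. Let $b$ and $b'$ count the links of $\delta(P)$ at $F$ and at $P\setminus F$. The weight of $F$ is $z+b$.

If $z\ge\phi(z+b)/5$, select one of these $z$ links uniformly. This does not misplace $F$, and each link receives expected weight at most $5/\phi$.

Otherwise $z<\phi b/4$. Lemma 4(a) gives $z\ge\phi\min\{b,b'\}$, so $b'<b/4$. By Lemma 4(b), the number of links from $F$ to earlier layers is at least
$$\frac{b+b'}2-b'\ge\frac{3b}8\ge\frac{z+b}4.$$
Select one of them uniformly. Its other end already belongs to a class, and each such link receives expected weight at most $4$.

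Make the choices within a layer independently. A class of current weight $w$ gains expected weight at most $5R/\phi+4w$. A new fragment is misplaced for $U$ only if it selects a link of $\delta(U)$ or a link to a misplaced fragment. If the current misplaced weight is $w_U$, its expected increase is therefore at most $4(|\delta(U)|+w_U)$.

Every fragment has weight $\lesssim R$. By Chernoff's bound and a union bound over classes and clusters, each layer has an outcome in which all the new values satisfy
$$w^{\rm new}\le25w+2^{O(D)}R,\qquad w_U^{\rm new}\le25w_U+2^{O(D)}Rb_U.$$
There are $D$ layers and $25^D\lesssim1$, which proves both claims. ∎
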